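# Combinatorial Inequalities for Facility Location: Σ₂ᵖ-Completeness and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of using the combinatorial inequalities of Cho et al. as cutting planes for facility location, with or without capacities.

First we show that their separation problem is $\Sigma_2^p$-complete. So is deciding whether they close the duality gap, even for metric costs and a known integer optimum. Hardness persists for every larger family of valid inequalities with integer coefficients of absolute value at most $n^\eta$, where $n$ is the number of clients and $\eta>0$ is a small constant. Separation is also $\Sigma_2^p$-complete for the rank inequalities of the set covering and stable set problems, and for sequentially lifted odd hole inequalities.

Our main result concerns the lower bound obtained by adding all combinatorial inequalities. For uncapacitated instances with nonnegative costs, the linear relaxation approximates this bound within a factor $1+\ln n$. We prove that, for general nonnegative costs and every $\varepsilon>0$, approximating it within $(\ln n)^{1-\varepsilon}$ is $\Sigma_2^p$-hard under quasi-polynomial reductions. Unless $\Sigma_2^p$ can be decided in quasi-polynomial time with an NP oracle, this factor is therefore out of reach even for efficient algorithms that may solve mixed-integer programs at no cost.

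*Key words:* Cutting planes; Separation; Rank inequalities; Location problems; Polynomial hierarchy.

---

The combinatorial inequalities were introduced by Cho et al. (1983a,b) for the uncapacitated facility location (UFL) problem. Aardal (1998) used them in a cutting plane algorithm for the capacitated problem (CFL). Her heuristic found very few violated ones, and she identified better separation for this family as an important step towards solving loosely capacitated instances. The other families in her study have coefficients that are computable in polynomial time, so their separation problems lie in NP. The right-hand side of a combinatorial inequality, however, is a covering number. A natural response is to give the separation routine a mixed-integer solver. We show that, under standard complexity assumptions, this does not suffice, even to recover a small fraction of the bound that the family provides.

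Separation problems at the second level of the polynomial hierarchy were studied by Lodi, Ralphs and Woeginger (2014), whose example is a family of strengthened subtour constraints for vehicle routing. The closest earlier work is that of Coniglio and Gualandi (2022). They showed that finding a heaviest induced subgraph with a prescribed bound on its stability number is $\Sigma_2^p$-hard. This is separation for stable set rank inequalities with a *prescribed* right-hand side. It does not determine the complexity of the whole family, because enlarging a family can make separation easier: for the family of all valid inequalities the problem is in coNP. Grüne and Wulf (2023) proved second-level completeness for many bilevel and robust problems. To our knowledge, the complexity of the full families considered here had not been determined, and no second-level hardness of approximation was known for the bounds they give.

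Section 1 contains the formulation and the decision problems. In Section 2 we describe the combinatorial inequalities and relate them to rank inequalities. In Section 3 we prove the completeness results, by encoding a quantified formula in the choice of a lifting of one odd hole. In Section 4 we prove the main result, Theorem 9, on approximation. Limitations and open questions are discussed in Section 5.

## 1 Problem Formulation

Let $M$ be a set of $m$ depots and $N$ a set of $n$ clients. The variable $y_j$ indicates whether depot $j$ is open, and $x_{jk}$ is the fraction of the demand $d_k$ of client $k$ that it serves. CFL is the problem of minimizing $\sum_j f_jy_j+\sum_{j,k}c_{jk}x_{jk}$, with $y$ integer, subject to

$$\sum_{j\in M}x_{jk}=1\qquad k\in N, \tag{1}$$

$$0\le x_{jk}\le y_j\le 1\qquad j\in M,\ k\in N, \tag{2}$$

$$\sum_{k\in N}d_kx_{jk}\le m_jy_j\qquad j\in M. \tag{3}$$

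Dropping (3) gives UFL. All our instances can be given unit demands and capacities $m_j=n$, which makes (3) redundant. We therefore work with UFL, and the hardness results carry over to CFL.

Let $z_{LP}$ and $z_{IP}$ be the optimal values of the linear relaxation and of the integer problem. For a family $\mathcal F$ of valid inequalities, let $z_{\mathcal F}$ be the value of the relaxation with all of $\mathcal F$ added. We consider two problems.

**SEPARATION.** Given a rational point of the linear relaxation, does it violate an inequality of $\mathcal F$?

**BOUND.** Given costs and a number $z$, is $z_{\mathcal F}\ge z$?

For a maximization problem the last inequality is reversed. An algorithm *approximates* $z_{\mathcal F}$ within a factor $\theta$ if it returns a number between $z_{\mathcal F}/\theta$ and $z_{\mathcal F}$.

**Proposition 1** (Hochbaum (1982).) *For UFL with nonnegative costs, $z_{IP}\le(1+\ln n)z_{LP}$.*

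Hence $z_{LP}$ approximates every $z_{\mathcal F}$ within $1+\ln n$. The same is true for set covering, which is a special case.

The class $\Sigma_2^p$ consists of the problems solvable in nondeterministic polynomial time with an NP oracle. The following problem is complete for it (Stockmeyer (1976)). Given a Boolean formula $\varphi(u,w)$, is there a $u$ such that $\varphi(u,w)=0$ for all $w$? We call $\varphi$ a *yes-instance* or a *no-instance* accordingly.

Throughout, $\sigma$ is an upper bound on the size of $\varphi$. By padding we assume that $\sigma$ is sufficiently large and that $u\in\{0,1\}^\sigma$. *Quasi-polynomial* means $2^{(\log\sigma)^{O(1)}}$, and $\log$ is the binary logarithm.

## 2 The Combinatorial Inequalities and Related Families

Choose $J\subseteq M$, $K\subseteq N$, and sets $K_j\subseteq K$, $j\in J$, whose union is $K$. Let $\beta$ be the least number of sets $K_j$ that cover $K$. The *combinatorial inequality* is

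$$\sum_{j\in J}\sum_{k\in K_j}x_{jk}-\sum_{j\in J}y_j\le |K|-\beta .$$

With $y(J)=\sum_{j\in J}y_j$, we write it as

$$y(J)+\sum_{k\in K}\Big(1-\sum_{j\in J:\,k\in K_j}x_{jk}\Big)\ \ge\ \beta. \tag{4}$$

It is valid because the open depots of $J$, together with one depot for each client that they do not reach, cover $K$. We write $z_{CI}$ for the bound given by this family.

Let $S$ be the zero-one matrix whose rows are the incidence vectors of the sets $K_j$. It is *maximal* if changing any zero to a one decreases $\beta$. Cho et al. showed that (4) defines a facet of the UFL polytope if $|J|,|K|\ge3$, the bipartite graph of $S$ is connected, every column contains a zero, and $S$ is maximal.

*Remark:* Together with (1) and (2), these facets imply all of (4), so our results also hold if only they are admitted. To see this, take a counterexample with $|J|+|K|$ minimum and then with as many ones as possible. Its matrix is maximal. It is connected, since otherwise (4) is a sum of smaller inequalities. We have $\beta\ge2$, since for $\beta\le1$ the inequality follows from (1) and (2). No column consists of ones only, since such a column could be deleted. These facts force $|J|,|K|\ge3$, so the inequality is one of the facets.

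In a *set covering* instance each client $k$ has a nonempty set $M_k\subseteq M$, and the open depots must meet every $M_k$. For $J\subseteq M$, let $\rho(J)$ be the least size of a set meeting all those $M_k$ that are contained in $J$. The *rank inequalities* (see Cornuéjols and Sassano (1989)) are

$$y(J)\ge\rho(J). \tag{5}$$

With $K=\{k:M_k\subseteq J\}$ and $K_j=\{k\in K:j\in M_k\}$, inequality (4) becomes

$$y(J)+\sum_{k\in K}\sum_{j\notin M_k}x_{jk}\ \ge\ \rho(J). \tag{6}$$

Suppose that the depots and clients are the vertices and edges of a graph $G$. Then $s=\mathbf 1-y$ is the incidence vector of a stable set, and the linear relaxation consists of $0\le s\le1$ and $s_u+s_v\le1$ for all edges $uv$. Inequality (5) becomes the stable set rank inequality $s(J)\le\alpha(G[J])$ of Chvátal (1975).

We also consider the *lifted odd hole inequalities* of Padberg (1973). One starts from $s(C)\le h$ for a chordless cycle $C$ of length $2h+1$. The other vertices are then added one at a time, each with the largest coefficient that preserves validity.

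**Proposition 2** *For the combinatorial, rank and lifted odd hole inequalities, SEPARATION and BOUND belong to $\Sigma_2^p$.*

*Proof.* Each inequality has a short description, from which its coefficients and right-hand side can be computed with an NP oracle. For SEPARATION we guess one description. For BOUND, linear programming duality shows that the bound is attained by adding at most as many inequalities as there are variables. We guess these and solve the linear program. ∎

## 3 The Separation Problem

### 3.1 Admissible Sets

Both reductions begin by creating a gap in the existential quantifier. The idea is due to Umans (1999), who used dispersers. We need a version in which the good choices partition the ground set.

We use the following result of Guruswami and Sudan (1999). Let $q$ be prime, let $d\ge1$, and let $X\subseteq\mathbb F_q^2$. Then all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{d|X|}$ points of $X$ can be listed in time polynomial in $q$.

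Fix a prime $q$ with $64\sigma^2<q\le128\sigma^2$. Let $\Lambda=\mathbb F_q^2$, and call its elements *blocks*.

**Lemma 3** *From $\varphi$ one can construct in polynomial time a circuit $\Phi(X,w')$, where $X$ ranges over the subsets of $\Lambda$, with the following properties. Call $X$ admissible if $\Phi(X,w')=1$ for some $w'$.*

*(a) The empty set is admissible, and every admissible set has at most $\sigma q$ elements.*

*(b) For a no-instance, every set of at most $\sigma q$ blocks is admissible.*

*(c) For a yes-instance, $\Lambda$ can be partitioned into sets $L_1,\dots,L_q$ of size $q$ such that $|X\cap L_i|<q/4$ for every admissible $X$ and every $i$.*

*Proof.* For $u\in\{0,1\}^\sigma$ and $i\in\mathbb F_q$, let $L_{u,i}$ be the graph of the polynomial $i+u_1t+\dots+u_\sigma t^\sigma$. Let $U(X)$ be the set of all $u$ with $|X\cap L_{u,i}|\ge q/4$ for some $i$. If $|X|\le\sigma q$, then $\sqrt{\sigma|X|}<q/4$, so $U(X)$ can be listed in polynomial time.

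Declare $X$ admissible if $|X|\le\sigma q$ and every $u\in U(X)$ has a $w$ with $\varphi(u,w)=1$. This is an NP property, which gives the circuit. Parts (a) and (b) are immediate. For (c), take $u$ with $\varphi(u,\cdot)\equiv0$ and let $L_i=L_{u,i}$. ∎

### 3.2 Lifting an Odd Hole

Write $\Phi$ as a formula in conjunctive normal form with auxiliary variables, where the variable $\chi_\ell$ says that $\ell\in X$. For each block $\ell$, add the clause $\chi_\ell\vee e_\ell$ with a new variable $e_\ell$. By the standard transformations, which leave $e_\ell$ unchanged, we may assume that each clause has at most three literals and that each variable occurs at most three times.

Let the clauses be $Q_0,\dots,Q_h$. The graph $G=(V,E)$ has one *literal vertex* for each occurrence of a literal. Each clause forms a clique, and complementary literals are adjacent. We identify block $\ell$ with the vertex $e_\ell$, so that $\Lambda\subseteq V$. A *transversal* is a stable set with one vertex from each clause. By construction, for $R\subseteq\Lambda$,

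$$\text{some transversal avoids }R\iff R\text{ is contained in an admissible set}. \tag{7}$$

We complete $G$ by adding a cycle $C$ with vertices $c_0,\dots,c_{2h}$, where $c_{2h+1}=c_0$. The vertices of $Q_0$ are joined to $c_{2h},c_0,c_1$. For $i\ge1$, the vertices of $Q_i$ are joined to $c_{2i-2},c_{2i-1},c_{2i},c_{2i+1}$. The maximum degree is at most 11, and $\sigma\le|V|\le5h+4$.

**Lemma 4** *(a) Every stable set with more than $h$ vertices is a transversal.*

*(b) Every literal vertex forms a stable set with some $h-1$ vertices of $C$.*

*Proof.* The $h+1$ cliques $Q_0\cup\{c_0\}$ and $Q_i\cup\{c_{2i-1},c_{2i}\}$, $i\ge 1$, partition $V$. A stable set with more than $h$ vertices therefore meets each of them exactly once.

If it contains $c_{2i}$ with $i<h$, it must contain $c_{2i+2}$, and eventually $c_{2h}$. If it contains $c_{2i+1}$ with $1\le i<h$, it must contain $c_{2i-1}$, and eventually $c_1$. Both $c_{2h}$ and $c_1$ are adjacent to all of $Q_0\cup\{c_0\}$. So the set avoids $C$, which proves (a).

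The non-neighbors of a literal vertex on $C$ form a path with $2h-3$ or $2h-2$ vertices. This proves (b). ∎

Let $s^0$ be the average of the incidence vectors of the $2h+1$ maximum stable sets of $C$. Define $\delta_v=1$ for $v\in\Lambda$, and $\delta_v=\sigma q$ for the other literal vertices. On $C$, let $\delta$ take the common negative value for which $\delta(V)=q+1$. Put

$$s^*=s^0+\varepsilon_0\delta,\qquad \varepsilon_0=\frac1{(2h+1)\,|V|\,\|\delta\|_1}.$$

Every edge constraint has slack at least $1/(2h+1)$ at $s^0$. Thus $s^*$ is a positive point of the linear relaxation.

Let $f_v=q-1$ for $v\in\Lambda$, and $f_v=q$ otherwise. Then

$$f\cdot s^*=qh+\varepsilon_0\big(q(q+1)-q^2\big)=qh+\varepsilon_0q. \tag{8}$$

The maximum weight of a stable set is $qh$ for every $\varphi$. Indeed, by (7) and Lemma 3(a), a transversal contains at least $q^2-\sigma q\ge q$ vertices of $\Lambda$, so its weight is at most $q(h+1)-q$.

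**Lemma 5** *(a) For a yes-instance, $\alpha(G-L_i)=h$ for every $i$. The rank inequalities $s(V\setminus L_i)\le h$ are all violated by $s^*$, and they add up to $f\cdot s\le qh$.*

*(b) For a no-instance, let $a\cdot s\le a_0$ be valid, with $a$ integer and $\|a\|_\infty\le|V|$. If $\|a\|_\infty\le\sigma/2$ or $a_0\le|V|$, then $s^*$ satisfies the inequality.*

*Proof.* Part (a) follows from Lemma 3(c), (7), Lemma 4(a) and $s^*(V\setminus L_i)=h+\varepsilon_0$. For (b), lower $a_0$ to the maximum of $a\cdot s$ over stable sets, which is a nonnegative integer.

*Case 1: Some maximum stable set of $C$ is not tight.* The slack at $s^0$ is then at least $1/(2h+1)\ge\varepsilon_0|a\cdot\delta|$.

*Case 2: All maximum stable sets of $C$ are tight.* For each edge of $C$, two of these sets differ only by exchanging its ends. Hence $a$ has a constant value $b$ on $C$, and $a_0=bh$. Under either hypothesis $0\le b\le\sigma/2$, where in the second case we use $|V|\le5h+4$.

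By Lemma 4(b), $a_v\le b$ for every literal vertex $v$. With $R=\{v:a_v<b\}$, integrality gives

$$a\cdot\delta=b(q+1)-\sum_{v\in R}(b-a_v)\delta_v\le b(q+1)-\delta(R).$$

If $b=0$, this is nonpositive. If $b>0$, then $R$ meets every transversal, since a transversal avoiding $R$ would have value $b(h+1)>a_0$. By (7) and Lemma 3(b), either $R\not\subseteq\Lambda$ or $|R|>\sigma q$. In both cases $\delta(R)\ge\sigma q\ge b(q+1)$. Hence $a\cdot s^*\le a\cdot s^0=a_0$. ∎

**Theorem 6** *SEPARATION and BOUND are $\Sigma_2^p$-complete for the stable set rank inequalities and for the lifted odd hole inequalities, even in graphs of maximum degree 11. They are also $\Sigma_2^p$-complete for the set covering rank inequalities.*

*Proof.* Use the point $s^*$ for SEPARATION, and the weights $f$ with threshold $qh$ for BOUND. For rank inequalities the result follows from Lemma 5, (8) and Proposition 2. Substituting $y=\mathbf 1-s$ gives the result for set covering.

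A lifted odd hole inequality has integer coefficients between 0 and its right-hand side, which is at most $|V|$. So Lemma 5(b) applies to it.

For a yes-instance, lift $s(C)\le h$ by first adding the vertices outside $L_i$. Each receives coefficient at least 1 because $\alpha(G-L_i)=h$, and at most 1 by Lemma 4(b). The remaining coefficients are nonnegative, so the result implies $s(V\setminus L_i)\le h$. ∎

The *Hall ratio* of a graph is the maximum of $|J|/\alpha(G[J])$ over nonempty vertex sets $J$. It is a standard lower bound on the chromatic number.

**Corollary 7** *Deciding whether the Hall ratio of a graph exceeds a given number is $\Sigma_2^p$-complete.*

*Proof.* The coordinates of $s^*$ have a common denominator $D$ that is polynomial in $\sigma$. Substitute a clique of size $Ds_v^*$ for each vertex $v$. The Hall ratio of the new graph is $D\max_J s^*(J)/\alpha(G[J])$. This exceeds $D$ exactly when $s^*$ violates a rank inequality. Membership follows by guessing $J$. ∎

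### 3.3 Consequences for Facility Location

**Theorem 8** *SEPARATION and BOUND are $\Sigma_2^p$-complete for the combinatorial inequalities. BOUND remains so if the transportation costs are metric and the threshold is $z_{IP}$.*

*Moreover, there is a constant $\eta>0$ such that both problems are $\Sigma_2^p$-hard for every family of valid inequalities that contains the combinatorial inequalities and has integer coefficients of absolute value at most $n^\eta$.*

*Proof.* Let $M=V$ and $N=E$, with the fixed costs $f$ above. Let $c_{jk}=0$ if $j$ is an end of $k$, and $c_{jk}=q$ otherwise. Since $f_j\le q$, some optimal solution opens a vertex cover. Hence $z_{IP}=f(V)-qh$. Adding $q$ to every $c_{jk}$ makes the costs metric and shifts all objective values by $qn$.

Define an affine map $\psi:s\mapsto(x,y)$ by

$$y_v=1-s_v,\qquad x_{v,uv}=\tfrac12(1+s_u-s_v),$$

and $x_{jk}=0$ if $j$ is not an end of $k$. It maps stable sets to feasible solutions, and it maps $s^*$ to a point satisfying (1) and (2). By (8), the cost of $\psi(s^*)$ is $z_{IP}-\varepsilon_0q$.

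For a yes-instance, take (6) with $J=V\setminus L_i$, where $\rho(J)=|V|-q-h$. The point $\psi(s^*)$ violates it. In the sum of these $q$ inequalities, $y_j$ has coefficient $f_j$, each $x_{jk}$ has coefficient at most $c_{jk}$, and the right-hand side is $z_{IP}$. So the bound equals $z_{IP}$.

For a no-instance, take a valid inequality with integer coefficients of absolute value at most $n^\eta$. Substitute $\psi$ and multiply by 2. The result is valid for the stable sets of $G$. As the degrees are at most 11, its coefficients are integers of absolute value at most $24n^\eta$. Since $n$ is polynomial in $\sigma$, this is at most $\sigma/2$ for a suitable constant $\eta$. By Lemma 5(b), $\psi(s^*)$ satisfies the inequality. So $\psi(s^*)$ satisfies the whole family, and the bound is less than $z_{IP}$. ∎

## 4 Approximating the Bound

The violations in Section 3 are tiny, so one might hope that all inequalities that matter can still be found. The next theorem rules this out in the worst case, under a complexity assumption.

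**Theorem 9** *For every $\varepsilon>0$ there is a deterministic quasi-polynomial algorithm that constructs from $\varphi$ a UFL instance with nonnegative costs and a number $z>0$ such that:*

*(a) for a no-instance, $z_{CI}\le z$;*

*(b) for a yes-instance, $z_{CI}>(\ln n)^{1-\varepsilon}z$.*

*The same holds for set covering and the bound given by the rank inequalities.*

**Corollary 10** *Assume that some problem in $\Sigma_2^p$ cannot be decided in quasi-polynomial time with an NP oracle, and let $\varepsilon>0$. Then no quasi-polynomial algorithm with an NP oracle approximates $z_{CI}$ within $(\ln n)^{1-\varepsilon}$ on all UFL instances with nonnegative costs. In particular, no such cutting plane algorithm that adds only combinatorial inequalities always reaches the bound $z_{CI}/(\ln n)^{1-\varepsilon}$.*

By Proposition 1, the exponent 1 is best possible.

We first construct a set covering instance with two kinds of depots. The expensive depots are used to write down a proof that a set of blocks is admissible. The cheap depots form one *pool* for each block. To benefit from the clients of a block, a rank inequality must include a substantial part of its pool. If it does so for many blocks, its left-hand side is large. If it does so for few blocks, then in a no-instance a correct proof gives a small cover. In a yes-instance, the blocks of $L_i$ admit no such proof.

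Put $r=\lceil\log\sigma\rceil$ and $g=r^c$, where $c=\lceil13/\varepsilon\rceil$.

### 4.1 Testing Admissibility

We use the following form of the PCP theorem.

**Theorem 11** (Dinur (2007); see also Ben-Sasson et al. (2006).) *There are a constant $\gamma>0$ and a polynomial algorithm with the following property. Given a satisfiable Boolean circuit, the algorithm produces a list of constraints, each on a constant number of bits of the circuit's input and of an auxiliary string. Every accepted input has an auxiliary string that satisfies all constraints. If an input has relative Hamming distance at least $\Delta$ from every accepted input, then every auxiliary string violates at least a fraction $\gamma\Delta$ of the constraints.*

The next lemma combines this with local decoding, in the manner of Babai et al. (1991).

**Lemma 12** *One can construct in quasi-polynomial time a set $\Pi$ of polynomially many positions, a set $\Omega$ with $\log|\Omega|=O(r^4)$, and a test for each pair $(\ell,\omega)\in\Lambda\times\Omega$. Each test reads $\kappa=O(r^3)$ bits of a string $\pi\in\{0,1\}^\Pi$, and the following hold.*

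*(a) For every admissible $X$, some $\pi$ passes all tests $(\ell,\omega)$ with $\ell\in X$.*

*(b) For every $\pi$ there is an admissible $X$ such that, for each $\ell\notin X$, $\pi$ passes at most half of the tests $(\ell,\omega)$.*

*(c) The total number $w_a$ of times that the tests $(\ell,\omega)$, $\omega\in\Omega$, read position $a$ does not depend on $\ell$.*

*Proof.* Choose $\nu=O(r/\log r)$ such that $r^\nu$ is at least the length of $(X,w')$. Let $F$ be the field of order $2^b$, the least power of two exceeding $\nu r$, and let $I\subseteq F$ have size $r$. Regard $(X,w')$, padded with zeros, as a function on $I^\nu$, and extend it to a polynomial of degree less than $r$ in each variable.

The *encoding* of $(X,w')$ is the table of this polynomial on $F^\nu$, with $b$ bits per entry. It has polynomial length, since $|F|=O(r^2)$. Apply Theorem 11 to a circuit that accepts the encodings of the inputs accepted by $\Phi$. The string $\pi$ consists of a table and an auxiliary string.

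Let $\Delta=1/(2b|F|)$. The test for $\ell$ first checks $\lceil1/(\gamma\Delta)\rceil$ independent random constraints. It then chooses a uniform $e\in F^\nu$ and reads the table at the points $a_\ell+te$, $t\ne0$, where $a_\ell\in I^\nu$ is the location of the bit $\chi_\ell$. It interpolates these entries and requires the value 1 at $t=0$. The index $\omega$ records the random choices. We pad the constraints to a common number of bits.

Part (a) holds because the total degree is less than $|F|-1$. Part (c) holds because each point $a_\ell+te$ is uniform.

For (b), suppose first that the table has distance at least $\Delta$ from all accepted encodings. The constraints then pass with probability less than $1/2$, and we take $X=\emptyset$. Otherwise the table differs from the encoding of some accepted $(X,w')$ in less than a fraction $1/(2|F|)$ of its entries. With probability more than $1/2$, all entries used in the interpolation are correct, and the test then fails if $\ell\notin X$. ∎

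Identify $\Pi$ with a subset of $\{0,1\}^\mu\subseteq\mathbb F_q^\mu$, where $2\le\mu=O(r)$. Define

$$\Gamma=\kappa|\Omega|q^\mu,\qquad H=4r\kappa g,$$

and choose a prime $p$ with $2\Gamma/q\le p\le4\Gamma/q$. Note that $p\ge2q$, whereas $g$ and $H$ are bounded by powers of $\log\sigma$.

### 4.2 The Pools

A pool is a copy of the plane $\mathbb F_p^2$. Let $T\subseteq\mathbb F_p$ with $1\le|T|\le2g$, let $Q_T(t)=\prod_{i\in T}(t-i)$, and let $P$ be a polynomial of degree less than $4g$. The corresponding *curve* is

$$\{(t,\ P(t)+1/Q_T(t)):t\in\mathbb F_p\setminus T\}.$$

**Lemma 13** *Let $t_0=\lfloor p/(8g)\rfloor$.*

*(a) Every set $Z$ of at most $gp$ points misses some curve.*

*(b) The union of any $b\le t_0$ distinct curves has at least $bp/2$ points.*

*Proof.* (a) Fewer than $2g$ columns of the plane contain more than $p/2$ points of $Z$. Choose a set $T$ containing these columns, and choose $P$ uniformly at random.

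For $t\notin T$, consider the event that the curve meets $Z$ in column $t$. These events have probabilities $p_t\le1/2$ with $\sum_tp_t\le g$, and any $4g$ of them are independent. Let $E_i$ be the $i$th elementary symmetric function of the $p_t$. We apply the Bonferroni inequalities, first to these events and then to fully independent ones. The probability that no event occurs is at least

$$\sum_{i=0}^{4g-1}(-1)^iE_i\ \ge\ \prod_t(1-p_t)-E_{4g}\ \ge\ 4^{-g}-\frac{g^{4g}}{(4g)!}\ \ge\ 4^{-g}-(\mathrm e/4)^{4g}>0 .$$

(b) The first coordinate of a common point of two distinct curves is a root of

$$(P-P')Q_TQ_{T'}+Q_{T'}-Q_T .$$

This polynomial has degree less than $8g$. It is nonzero: if $P\ne P'$, its first term has larger degree than the others, and if $P=P'$, then $T\ne T'$. Hence $b$ curves cover at least $b(p-2g)-8g\binom b2\ge b(p-4gb)\ge bp/2$ points. ∎

### 4.3 The Set Covering Instance

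We store proofs on lines through a common point, a device of Lapidot and Shamir (1991) and Feige and Lovász (1992). The passage from constraints to clients follows the pattern of Lund and Yannakakis (1994) and Trevisan (2001).

*Depots.* For each $a\in\Pi$ and $e\in\mathbb F_q^\mu$ there are $w_a$ *groups* of type $(a,e)$. Each group has one depot for every univariate polynomial $\lambda$ over $\mathbb F_q$ of degree at most $\mu$. Since $\sum_aw_a=\kappa|\Omega|$, there are $\Gamma$ groups. Let $B$ be the set of their depots, each of fixed cost $q$. For each block $\ell$ there is also a pool $A_\ell$, whose $p^2$ points are depots of fixed cost 1.

*Checks.* A *check* consists of:

- $r$ tests $(\ell_1,\omega_1),\dots,(\ell_r,\omega_r)$;
- a point $\xi\in\mathbb F_q^\mu$ and a nonzero $\zeta\in\mathbb F_q$;
- for each position $a$ read by these tests, one group of type $(a,e_a)$, where $e_a=(\xi-a)/\zeta$.

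A *solution* of the check consists of one depot $\lambda_a$ from each of its groups, such that all values $\lambda_a(\zeta)$ are equal, and the values $\lambda_a(0)$ are bits that pass the $r$ tests.

*Clients.* A client $k$ is specified by a check, a set $Z_0$ of at most $H$ depots from its groups that contains no solution, and a curve $C_i\subseteq A_{\ell_i}$ for each $i=1,\dots,r$. Its set is

$$M_k=\big(\{\text{depots in the groups of the check}\}\setminus Z_0\big)\cup C_1\cup\dots\cup C_r .$$

We have $\log m=O(r^4)$. The number of checks is at most $(q^2|\Omega|)^rq^{\mu+1}(\kappa|\Omega|)^{r\kappa}$. For each check there are at most $(m+1)^H$ sets $Z_0$ and $(p+1)^{6gr}$ choices of curves. Hence

$$\log m=O(r^4),\qquad\log n=O(gr^8), \tag{9}$$

and the instance can be written down in quasi-polynomial time.

Define $y^*_j=2/q^{\mu+1}$ for $j\in B$, and $y_j^*=2/p$ for pool depots. The cost of $y^*$ is

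$$2q\Gamma+2q^2p\le10q\Gamma. \tag{10}$$

**Lemma 14** *For a no-instance, $y^*(J)\ge\rho(J)$ for every $J\subseteq M$.*

*Proof.* Let $X$ be the set of blocks $\ell$ such that $J$ contains more than $t_0$ curves of $A_\ell$. By Lemma 13(b), $y^*(J\cap A_\ell)$ is at least $t_0$ for $\ell\in X$. For $\ell\notin X$, it is at least the number of curves of $A_\ell$ contained in $J$.

*Case 1: $|X|>\sigma q$.* Since $t_0\ge p/(16g)$ and $qp\ge2\Gamma$,

$$y^*(J)\ge\sigma qt_0\ge\frac{\sigma\Gamma}{8g}\ge(H+1)\Gamma .$$

Taking $H+1$ depots from every group gives a set that meets all $M_k$. So $\rho(J)\le(H+1)\Gamma$.

*Case 2: $|X|\le\sigma q$.* By Lemma 3(b), $X$ is admissible. Take $\pi$ from Lemma 12(a), extend it by zeros to $\{0,1\}^\mu$, and let $\hat\pi$ be its multilinear extension over $\mathbb F_q$.

Call a group *active* if $J$ contains all but at most $H$ of its depots. An active group contributes at least 1 to $y^*(J)$. From each active group of type $(a,e)$, choose the depot $\lambda(t)=\hat\pi(a+te)$. For each $\ell\notin X$, choose one point from every curve of $A_\ell$ contained in $J$. At most $y^*(J)$ depots have been chosen.

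Let $M_k\subseteq J$. If some block $\ell_i$ of its check is outside $X$, then a point of $C_i$ has been chosen. Otherwise $\pi$ passes all $r$ tests. All groups of the check are active, and their chosen depots satisfy $\lambda_a(0)=\pi(a)$ and $\lambda_a(\zeta)=\hat\pi(\xi)$. They therefore form a solution. As $Z_0$ contains no solution, one of them lies in $M_k$. ∎

**Lemma 15** *For a yes-instance, the sets $J_i=B\cup\bigcup_{\ell\in L_i}A_\ell$ satisfy $\rho(J_i)>g\Gamma$.*

*Proof.* Let $|Z|\le g\Gamma$. We find a client $k$ with $M_k\subseteq J_i$ and $M_k\cap Z=\emptyset$.

Let $L'$ be the set of blocks $\ell\in L_i$ with $|Z\cap A_\ell|\le gp$. Since $\Gamma/p\le q/2$, we have $|L'|\ge q/2$. By Lemma 3(c), an admissible set contains less than half of $L'$. Lemma 12(b) then shows that

$$\text{every }\pi\text{ passes a uniform test from }L'\times\Omega\text{ with probability at most }3/4. \tag{11}$$

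Among the groups of type $(a,e)$, fix one that contains fewest depots of $Z$. Let $Z(a,e)$ be the set of polynomials of those depots. Then

$$\sum_{a,e}w_a|Z(a,e)|\le g\Gamma .$$

Choose a check at random, using only the fixed groups. Its $r$ tests are uniform in $L'\times\Omega$, and $\xi$ and $\zeta\neq0$ are uniform, all independently. For each $a$, the direction $e_a$ is uniform and independent of $\zeta$ and of the tests. Let $Z_0$ be the part of $Z$ in the groups of the check. We bound the probabilities of three events.

*Event 1: $|Z_0|>H$.* By Lemma 12(c), the expectation of $|Z_0|$ is at most

$$r\sum_a\frac{w_a}{|\Omega|}\,q^{-\mu}\sum_e|Z(a,e)|\le r\kappa g=H/4 .$$

So this event has probability at most $1/4$.

*Event 2: For some position $a$ that is read, $|Z(a,e_a)|\le H$ and two members of $Z(a,e_a)$ agree at $\zeta$.* Distinct polynomials of degree at most $\mu$ agree in at most $\mu$ points. The probability is therefore at most $r\kappa H^2\mu/(q-1)\le1/4$.

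Given $\xi$ and $\zeta$, call $a$ *regular* if $|Z(a,e_a)|\le H$ and the members of $Z(a,e_a)$ take distinct values at $\zeta$.

*Event 3: All positions read are regular, and $Z_0$ contains a solution.* Fix $\xi$ and $\zeta$. For each $v\in\mathbb F_q$ define a partial string $\pi_v$ as follows. If $a$ is regular and some $\lambda\in Z(a,e_a)$ has $\lambda(\zeta)=v$ and $\lambda(0)\in\{0,1\}$, put $\pi_v(a)=\lambda(0)$. By regularity this is well defined.

Let $\theta_v$ be the probability that a random test reads only positions where $\pi_v$ is defined, and passes. By (11), $\theta_v\le3/4$. Also $\sum_v\theta_v\le H$, because the first position read by a test is defined for at most $H$ values of $v$.

In Event 3, all $r$ tests pass on $\pi_v$, where $v$ is the common value of the solution at $\zeta$. The tests are independent, so the probability is at most

$$\sum_v\theta_v^{\,r}\le H(3/4)^{r-1}\le1/4 .$$

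Hence there is a check for which none of the three events occurs. Excluding Events 1 and 2 makes all positions read regular. So $|Z_0|\le H$ and $Z_0$ contains no solution. By Lemma 13(a), each of the $r$ pools of this check has a curve that misses $Z$. The check, the set $Z_0$ and these curves specify the required client. ∎

### 4.4 From Rank Inequalities to Combinatorial Inequalities

A combinatorial inequality may omit individual arcs, so the family (4) is larger than (6). The next lemma shows that this freedom costs only a factor $O(\log m)$. In our instance this is much smaller than $\log n$.

**Lemma 16** *Let $y^*\in[0,1]^M$ satisfy all rank inequalities of a set covering instance with $m\ge2$. Put $\tau=2\ln(2m^2)$, $\bar y_j=y_j^*+1/m$ and $y=(\tau+1)\bar y$, and assume that $y\le\mathbf 1$. Let $x_{jk}=\bar y_j/\bar y(M_k)$ for $j\in M_k$, and $x_{jk}=0$ otherwise. Then $(x,y)$ satisfies (1), (2) and all combinatorial inequalities.*

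*Proof.* We have $1\le\bar y(M_k)\le2m$. Hence $1/(2m^2)\le x_{jk}\le\bar y_j$ for $j\in M_k$, and (1) and (2) hold.

Consider an inequality (4), and put $\phi_k=\sum_{j\in J:\,k\in K_j}x_{jk}$. We construct a cover of $K$ by sets $K_j$.

If $\phi_k=1$, then $M_k\subseteq J$ and $k\in K_j$ for all $j\in M_k$. All such clients can be covered with $\rho(J)\le\bar y(J)$ depots.

Next choose each $j\in J$ independently with probability $\tau\bar y_j$. A client with $\phi_k<1$ remains uncovered with probability at most $\exp(-\tau\phi_k)$, and this is at most $1-\phi_k$. For $\phi_k\le1/2$ this follows from $\tau\ge2$. For $1/2<\phi_k<1$ it follows from $\exp(-\tau/2)=1/(2m^2)\le1-\phi_k$.

Finally, add one depot for each client that is still uncovered. Taking expectations gives

$$\beta\le(\tau+1)\bar y(J)+\sum_{k\in K}(1-\phi_k),$$

which is (4). ∎

*Proof of Theorem 9.* Use the depots, clients and fixed costs of Section 4.3. Let $c_{jk}=0$ for $j\in M_k$ and $c_{jk}=q$ otherwise, and put $z=11(\tau+1)q\Gamma$.

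For a no-instance, apply Lemmas 14 and 16. The condition $y\le\mathbf 1$ holds because $\bar y_j\le2/q$ and $\tau=O(r^4)$. The resulting point has no transportation cost. By (10), its cost is at most $(\tau+1)(10q\Gamma+q)\le z$.

For a yes-instance, add the inequalities (6) for $J_1,\dots,J_q$. Each depot of $B$ occurs $q$ times and each pool depot occurs once. Each $x_{jk}$ receives a coefficient of at most $c_{jk}$. By Lemma 15, $z_{CI}>gq\Gamma$.

By (9),

$$\frac{gq\Gamma}{z}=\frac{g}{11(\tau+1)}=\Omega(r^{c-4}),\qquad(\ln n)^{1-\varepsilon}=O\big(r^{(c+8)(1-\varepsilon)}\big)=O(r^{c-5}),$$

where we assume $\varepsilon<1$ without loss of generality. This proves (b) for large $\sigma$.

For set covering, the rank bound is at most $10q\Gamma\le z$ for a no-instance, by Lemma 14. It exceeds $gq\Gamma$ for a yes-instance, by Lemma 15. ∎

## 5 Concluding Remarks

With an NP oracle one can optimize and separate over the convex hull of feasible solutions in polynomial time (Grötschel, Lovász and Schrijver (1981)). Theorem 8 shows that the relaxation given by the combinatorial inequalities is harder than the convex hull, unless the polynomial hierarchy collapses. Under the same assumption, its separation problem has no formulation as a mixed-integer program that can be written down in polynomial time. Adding further families with small coefficients does not remove the difficulty.

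These are worst-case results about staying within a family. They do not apply to routines that may return arbitrary valid inequalities, and they do not exclude heuristics that work well on particular instances.

Theorem 9 uses quasi-polynomial reductions and non-metric costs. It remains open whether some constant factor is $\Sigma_2^p$-hard under polynomial reductions, or for metric costs. It also remains open whether an analogue of Theorem 9 holds for the stable set rank bound and the Hall ratio.
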